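\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Rt}{\tilde R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{ShapeGrad: Multiple Penalty Shapes in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MetaGrad bounds the regret in online convex optimization by the squares of the
instantaneous linearized regrets $r_t$, at a price that is logarithmic in the
horizon $T$. Recent small-loss bounds use their absolute values and do not
depend on $T$. We determine the whole range between these two cases. For every
penalty $\psi$ that grows at least linearly and at most quadratically, and is
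at most $r/4$, the minimax excess of the regret over $\sum_t\psi(|r_t|)$ on the
$d$-dimensional ball is, up to universal constants,
\[
 d\int_0^{1/\sqrt d}\frac{r\,dr}{\psi(r)+r\sqrt{d/T}}.
\]
A polynomial-time method, ShapeGrad, attains this value for all penalties at
once, up to terms involving an iterated logarithm. It implies MetaGrad's bound
with the horizon removed and with the additive term $d\ln T$ reduced to
$\sqrt d$ plus an iterated logarithm. It also yields bounded regret under a
Bernstein condition on any moment $p<2$. The main idea is to follow a
regularized leader among ellipsoids instead of points.
\end{abstract}

\section{Introduction}

In \emph{online convex optimization} (OCO) a learner chooses points
$w_1,w_2,\ldots$ from a convex set $\U\subset\mathbb R^d$, and after each
choice sees a gradient $g_t$ of a convex loss $f_t$. The worst-case regret over
$T$ rounds is of order $\sqrt T$ \cite{zink}, but many problems are far easier.
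Exp-concave losses, for example, allow regret $O(d\ln T)$ \cite{ons}.

One can exploit many kinds of easiness at once by bounding the regret in terms
of the instantaneous linearized regrets $r_t^u=(w_t-u)^\top g_t$ against a
comparator $u\in\U$. Write
\[
 \Rt_T^u=\sum_{t=1}^T r_t^u,\qquad V_T^u=\sum_{t=1}^T (r_t^u)^2,\qquad
 L_T^u=\sum_{t=1}^T|r_t^u|,
\]
and scale the problem so that the diameter of $\U$ and the gradient norms are at
most $1$. Van Erven and Koolen \cite{metagrad} prove that their MetaGrad
algorithm guarantees both $\Rt_T^u=O(\sqrt{T\ln\ln T})$ and
\begin{equation}\label{eq:mg}
 \Rt_T^u=O\Big(\sqrt{V_T^u\,d\ln T}+d\ln T\Big).
\end{equation}
Sakaue \cite{sakaue} recently obtained a guarantee that on the Euclidean ball is
equivalent to
\begin{equation}\label{eq:sak}
 \Rt_T^u=O\Big(d^{1/4}\sqrt{L_T^u}+\sqrt d\Big).
\end{equation}
The two are incomparable. Squares are much smaller than absolute values when the
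iterates converge, but \eqref{eq:mg} grows with $T$ however fast they do so.
This leaves open which functions of $r_t^u$ can be used, at what price, and
whether the learner must commit to one of them. We answer these questions with a
method called \emph{ShapeGrad}. Our main result, Theorem~\ref{thm:main}, has the
following consequence.

\begin{theorem}\label{thm:rough}
Let $\Lambda_T^u=\ln\ln(16+L_T^u)$. For all $T$ and $u\in\U$, ShapeGrad
guarantees $\Rt_T^u=O(\sqrt{T\Lambda_T^u})$ and
\begin{equation}\label{eq:rough}
 \Rt_T^u=O\Bigg(\sqrt{V_T^u\,d\ln\Big(1+\frac{L_T^u}{\sqrt d\,V_T^u}\Big)}
 +\sqrt d+\sqrt{V_T^u\Lambda_T^u}+\Lambda_T^u\Bigg).
\end{equation}
For a universal constant $C$ and all $p\in[1,2)$ and $\eta\in(0,1]$, it also
guarantees
\begin{equation}\label{eq:power}
 \Rt_T^u\le\eta\sum_{t=1}^T|r_t^u|^p
 +\frac C\eta\Big(\frac{d^{p/2}}{2-p}+\ln\ln\frac{16}\eta\Big).
\end{equation}
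\end{theorem}

The horizon occurs in neither \eqref{eq:rough} nor \eqref{eq:power}. Since
$L_T^u\le\sqrt{TV_T^u}$, the bound \eqref{eq:rough} is
$O(\sqrt{(1+V_T^u)d\ln T})$ for $T\ge2$, so it implies \eqref{eq:mg}. Since
$\ln(1+x)\le x$, it also implies \eqref{eq:sak} up to the terms in
$\Lambda_T^u$. The gain over both can be unbounded. If $|r_t^u|$ is of order
$t^{-3/4}$, then \eqref{eq:mg} gives $d\ln T$ and \eqref{eq:sak} gives at least
$d^{1/4}T^{1/8}$, while \eqref{eq:power} with $p=3/2$ gives $O(d^{3/4})$.

Behind Theorem~\ref{thm:rough} is a bound for arbitrary \emph{penalties} $\psi$
between linear and quadratic. The regret exceeds $\sum_t\psi(|r_t^u|)$ by an
explicit integral $J_T(\psi)$, and Theorem~\ref{thm:minimax} shows that this is
optimal up to a universal constant, for every dimension and horizon. The
iterated logarithms are only the cost of not knowing $\psi$ and $T$.

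The main obstacle is that a subquadratic penalty is strongly curved near zero
and nearly flat far from it. The curvature available to the learner therefore
changes as its iterate moves, and the usual accumulation of quadratic terms does
not describe it. Our sub-algorithms avoid tracking this curvature. Each
minimizes a convex function of the centre and the shape of an ellipsoid, and its
stability follows by comparing two ellipsoids with an enlarged copy of their
midpoint.

\paragraph{Related Work}
MetaGrad extends Squint \cite{squint} to OCO. It has since been made adaptive to
the gradient scale \cite{jmlr} and to strong convexity \cite{maler}. Asgari
\cite{asgari} and Yang et al.\ \cite{yang} dispense with the grid of learning
rates by lifting the domain to a cone. Lemmas~4 and~5 of \cite{yang} yield
$O(\sqrt{(1+V_T^u)d\ln T})$, which \eqref{eq:rough} also implies. All these
second-order bounds keep a logarithm of the horizon. A general theory of
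achievable data-dependent bounds is given by Foster et al.\ \cite{foster}.

Horizon-free bounds were developed for online inverse optimization, where
$r_t^u\ge0$ for all $t$. Cai et al.\ \cite{cai} obtain regret $O(d)$ by
replacing the log-determinant potential with a trace power. Sakaue
\cite{sakaue2} obtains the optimal $O(\sqrt d)$, and Gupta et al.\ \cite{gupta}
do so in polynomial time by revoking curvature once the iterate has moved away.
The closest work to ours is \cite{sakaue}, which extends revocation to OCO and
settles linear penalties, that is, $p=1$. For those it is sharper than
\eqref{eq:power}, since it adapts to $\eta$ without an iterated logarithm, and
it also adapts to the shape of $\U$. To our knowledge the bounds for $1<p<2$,
the bound \eqref{eq:rough} and the characterization for general $\psi$ are new.

We borrow the master algorithm from \cite{metagrad} and the use of bounded trace
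potentials from \cite{cai}. The linear branch of our surrogate loss serves the
purpose that revocation serves in \cite{gupta,sakaue}. Paying for stability with
a second-order term in the objective is in the spirit of the volumetric barrier
of \cite{vb}.

\paragraph{Outline}
Section~\ref{sec:setup} defines penalties and their cost.
Section~\ref{sec:fast} derives fast rates from Theorem~\ref{thm:rough},
Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis}
gives the upper and lower bounds. Longer proofs are in the appendices.

\section{Setup}\label{sec:setup}

The domain $\U\subset\mathbb R^d$ is compact and convex and contains the origin.
In round $t$ the learner plays $w_t\in\U$. The environment, which may look at
$w_t$, then selects a convex $f_t$ and reveals a subgradient
$g_t=\nabla f_t(w_t)$. As in \cite{metagrad}, bounds $D$ on the Euclidean
diameter of $\U$ and $G$ on $\|g_t\|$ are known. We rescale to $D=G=1$, so that
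$|r_t^u|\le1$. In the original units our results apply to $r_t^u/(DG)$. The
regret $R_T^u=\sum_t(f_t(w_t)-f_t(u))$ is at most $\Rt_T^u$ by convexity. The
symbols $C$ and $O(\cdot)$ stand for universal constants. Functions of symmetric
matrices act on the eigenvalues. We put $\delta=1/\sqrt d$ throughout.

A \emph{penalty} is a function $\psi(r)=r\gamma(r)$ on $(0,1]$, with
$\psi(0)=0$, whose \emph{slope} $\gamma:(0,1]\to[0,1]$ satisfies
\[
 \gamma(r)\text{ is nondecreasing},\qquad\gamma(r)/r\text{ is nonincreasing}.
\]
Examples are $\eta r^p$ for $\eta\in[0,1]$ and $p\in[1,2]$. Slopes are
subadditive, and the maximum or minimum of two slopes is a slope. The
\emph{cost} of a penalty, with and without a horizon, is
\[
 J_T(\psi)=d\int_0^\delta\frac{dr}{\gamma(r)+\sqrt{d/T}},\qquad
 J(\psi)=d\int_0^\delta\frac{dr}{\gamma(r)}.
\]
We have $J_T(\psi)\le\min\{\sqrt T,J(\psi)\}$ and $J(\psi)\ge\sqrt d$. For
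$p<2$, the cost of $\eta r^p$ is $J=d^{p/2}/(\eta(2-p))$.

\section{Fast Rate Examples}\label{sec:fast}

Because \eqref{eq:rough} implies \eqref{eq:mg}, the fast rates that
\cite{metagrad} derives from \eqref{eq:mg} all hold for ShapeGrad. They come
from two conditions that involve squares, and are logarithmic at best. With any
smaller exponent in these conditions, the regret becomes bounded.

\paragraph{Directional Derivative Condition}
\begin{theorem}
Let $u\in\U$, $p\in[1,2)$ and $0<b\le a$. Suppose that for all $t$ and
$w\in\U$,
\[
 f_t(u)\ge f_t(w)+a(u-w)^\top\nabla f_t(w)+b\,|(u-w)^\top\nabla f_t(w)|^p.
\]
Then ShapeGrad has
$R_T^u=O\big(\frac{a^2}b\big(\frac{d^{p/2}}{2-p}+\ln\ln\frac{16a}b\big)\big)$
for every $T$.
\end{theorem}
\begin{proof}
The condition gives $R_T^u\le a\Rt_T^u-b\sum_t|r_t^u|^p$. Apply
\eqref{eq:power} with $\eta=b/a$.
\end{proof}
A fixed convex function satisfies the condition at its minimizer with
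$(a,b,p)=(2,1,1)$. This recovers the $O(\sqrt d)$ rate known from
\cite{gupta,sakaue}, where MetaGrad guarantees $O(d\ln T)$.

\paragraph{Bernstein Stochastic Gradients}
\begin{theorem}
Let the losses be random, and let $\E_t$ denote expectation given the past.
Suppose that $\E_t|r_t^u|^p\le B\,\E_t r_t^u$ for all $t$, where $u\in\U$,
$p\in[1,2)$ and $B\ge1$ are fixed. Then ShapeGrad has
$\E R_T^u=O\big(B\big(\frac{d^{p/2}}{2-p}+\ln\ln(16B)\big)\big)$ for every $T$.
\end{theorem}
\begin{proof}
Take expectations in \eqref{eq:power} with $\eta=1/(2B)$. The first term on the
right is at most $\frac12\E\Rt_T^u$.
\end{proof}
As an example, consider median regression, $f_t(w)=|w^\top X_t-Y_t|$, with
arbitrary features $\|X_t\|\le1$ and $Y_t=u^\top X_t+\xi_t$. Let the noise be
independent and symmetric, with $\Pr(|\xi_t|<z)\ge cz^{p-1}$ for $z\in(0,1]$.
For $z_t=(w_t-u)^\top X_t$ we have $r_t^u=z_t\sign(z_t-\xi_t)$, whose mean given
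$z_t$ is at least $c|z_t|^p$. So $B=1/c$ works, and the expected regret is
bounded for every $p<2$, without knowledge of $p$ or $c$. The bound
\eqref{eq:mg} gives $O(d\ln T/c)$ here, and \eqref{eq:sak} gives a constant by
this argument only for $p=1$, when the noise has an atom at zero.

\section{ShapeGrad Algorithm}\label{sec:alg}

Like MetaGrad, the algorithm consists of a master and a family of slaves. Each
slave has a penalty $\psi$ and a learning rate $\eta\in(0,\frac12]$, taken from
the grid in Section~\ref{sec:comp}. The two levels communicate through
\[
 q_\eta(r)=-r+\eta r^2,
\]
which is convex and $2$-Lipschitz on $[-1,1]$.

\paragraph{Master}
Slave $k$ has learning rate $\eta_k$ and prior weight $\pi_1^k$, where
$\sum_k\pi_1^k\le1$. In round $t$ it proposes a point $x_t^k\in\U$. The master
plays $w_t$, observes $g_t$, and updates its weights by
\begin{equation}\label{eq:master}
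 w_t=\frac{\sum_k\pi_t^k\eta_kx_t^k}{\sum_k\pi_t^k\eta_k},\qquad
 \pi_{t+1}^k=\pi_t^k\exp\big(-\eta_kq_{\eta_k}(\rho_t^k)\big),\qquad
 \rho_t^k=(w_t-x_t^k)^\top g_t.
\end{equation}

\paragraph{Slaves}
The slave for $\psi=0$ runs projected gradient descent on the losses
$x\mapsto q_\eta(r_t^x)$ with step size $1/(2\sqrt t)$. Its regret on these
losses is at most $3\sqrt T$ \cite{zink}.

Now let $J(\psi)<\infty$ and put $\sigma=\delta/5$. We first replace $\psi$ by a
more regular function $\phi$. Let
\[
 \theta(s)=\tfrac13\inf_{s\le r\le\delta}\gamma(r)\sqrt{s/r}\quad(0<s\le\delta),
 \qquad\theta(s)=\theta(\delta)\quad(s>\delta),
\]
and define
\[
 \phi(s)=\int_0^s\theta(y)\,dy,\qquad
 \omega(v)=\phi\big(\min\{\sqrt v,\sigma\}\big),\qquad
 h(v)=\int_0^v\frac{dy}{\omega(y)},\qquad\nu=\frac1{\phi(\sigma)}.
\]
The state of the slave is a pair in
$\D=\{(x,S):x\in\U,\ 0\preceq S\preceq\sigma I\}$, which represents an ellipsoid
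with centre $x$ and shape $S$. Its surrogate loss and regularizer are
\begin{align*}
 \ell_t(x,S)&=q_\eta(r_t^x)+\Psi(r_t^x,Sg_t),\qquad
 \Psi(m,b)=\max\Big\{\phi\big(\sqrt{m^2+\|b\|^2}\big),\
 2\theta(\delta)(|m|-\sigma)\Big\},\\
 \Omega(x,S)&=\nu\big(\|x\|^2+\tr S^2\big)-\tr h(S^2).
\end{align*}
Let $F_t=36\,\Omega+\sum_{s\le t}\ell_s$. In round $t$ the slave finds a pair
$(x_t,S_t)$ that minimizes $F_{t-1}$ over $\D$ to within $2^{-t}$, and proposes
$x_t$.

The regularizer rewards wide ellipsoids, while $\ell_t$ charges for their width
in the direction of $g_t$. This charge will pay for the movement of the centre.
A comparator is an ellipsoid of width zero, so it escapes the charge and only
forfeits the reward, which is $O(J(\psi))$ in total.

\paragraph{Total run time}
Each $F_t$ is convex, by Lemma~\ref{lem:scalar} in Appendix~\ref{app:slave}, and
has $O(d^2)$ variables. Given a separation oracle for $\U$, a ball inside it,
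and routines for the scalar functions above, the ellipsoid method minimizes it
in polynomially many arithmetic operations. If $\bar T$ is an upper bound on the
horizon, then $O(\ln^4\bar T)$ slaves suffice. The cost per round grows with
$t$, unlike that of MetaGrad. Theorem~\ref{thm:fast} gives a variant without
this drawback, whose dependence on $d$ is weaker.

\section{Analysis}\label{sec:analysis}

We show that the master keeps every slave's cumulative $q_\eta$-loss nearly
nonnegative, and that no comparator does much better on this loss than the
slave. Together these facts bound the regret for each grid point. It then
remains to approximate an arbitrary penalty by a grid point.

\subsection{Master}

The following is the argument of \cite[Lemma~4]{metagrad}.
\begin{lemma}\label{lem:master}
For all $k$ and $T$, we have
$\sum_{t=1}^Tq_{\eta_k}(\rho_t^k)\ge-\ln(1/\pi_1^k)/\eta_k$.
\end{lemma}
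\begin{proof}
Since $e^{y-y^2}\le1+y$ for $y\ge-\frac12$, we get
$\sum_k\pi_{t+1}^k\le\sum_k\pi_t^k(1+\eta_k\rho_t^k)=\sum_k\pi_t^k$, where the
equality is the definition of $w_t$. Hence $\pi_{T+1}^k\le1$. Take logarithms.
\end{proof}

\subsection{Slaves}

The key property is that two states cannot both be nearly optimal if they differ
in a direction in which one of them is thin. It is proved in
Appendix~\ref{app:slave}.

\begin{lemma}[Stability]\label{lem:stab}
Let $(x,S),(x',S')\in\D$ and $\|g\|\le1$, and let
$\kappa=\frac12\big(((x-x')^\top g)^2+\|(S-S')g\|^2\big)^{1/2}$. Then for every
$t\ge0$,
\[
 F_t(x,S)+F_t(x',S')\ge2\min_\D F_t+\frac{72\kappa^2}{4\phi(\|Sg\|)+2\kappa},
\]
where the fraction is read as zero if $\kappa=0$.
\end{lemma}

\begin{lemma}[Surrogate regret bound]\label{lem:slave}
Let $J(\psi)<\infty$ and $\eta\in[0,\frac12]$. Whatever points $w_t\in\U$ are
played, the slave guarantees, for all $T$ and $u\in\U$,
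\[
 \sum_{t=1}^Tq_\eta(r_t^{x_t})\le\sum_{t=1}^Tq_\eta(r_t^u)
 +\sum_{t=1}^T\psi(|r_t^u|)+12000\,J(\psi).
\]
\end{lemma}
\begin{proof}
Let $M_t=\min_\D F_t$. Fix $(x,S)\in\D$, and apply Lemma~\ref{lem:stab} to
$F_{t-1}$ with $(x',S')=(x_t,S_t)$ and $g=g_t$. Writing $c=\phi(\|Sg_t\|)$, we
obtain
\[
 F_{t-1}(x,S)\ge M_{t-1}-2^{-t}+\frac{72\kappa^2}{4c+2\kappa}.
\]
Since $|r_t^x-r_t^{x_t}|\le2\kappa$ and $\Psi(r_t^x,Sg_t)\ge c$, we also have
\[
 \ell_t(x,S)\ge q_\eta(r_t^{x_t})-4\kappa+c.
\]
Either $c\ge4\kappa$, or $c<4\kappa$ and the fraction is at least
$72\kappa^2/(18\kappa)=4\kappa$. In both cases, adding the two inequalities and
minimizing over $(x,S)$ gives $M_t\ge M_{t-1}+q_\eta(r_t^{x_t})-2^{-t}$.
Therefore
\[
 \sum_{t=1}^Tq_\eta(r_t^{x_t})\le M_T-M_0+1\le F_T(u,0)-M_0+1.
\]
Lemma~\ref{lem:scalar}(iii) gives $\Psi(r_t^u,0)\le\psi(|r_t^u|)$ and
$36\,\Omega(u,0)-M_0\le36\cdot324\,J(\psi)$. Finally, $1\le J(\psi)$.
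\end{proof}

\subsection{Composition}\label{sec:comp}

By Lemmas~\ref{lem:master} and~\ref{lem:slave}, a slave with penalty $\psi$,
learning rate $\eta$ and prior weight $\pi$ ensures
\begin{equation}\label{eq:point}
 \Rt_T^u\le\sum_{t=1}^T\psi(|r_t^u|)+12000\,J(\psi)+\eta V_T^u
 +\frac{\ln(1/\pi)}\eta.
\end{equation}
For $\psi=0$ the same holds with $3\sqrt T$ in place of $12000\,J(\psi)$.

\paragraph{Grid}
For a level $n\ge1$ let $K=2^n$. The set $\G_n$ consists of the zero penalty,
the penalties with slopes
\begin{equation}\label{eq:gridpower}
 \gamma(r)=2^{-j}\min\{r/\delta,1\}^{1-1/m},\qquad j,m\in\{1,\ldots,K\},
\end{equation}
and the penalties with slopes $\gamma\le1$ of the form
\begin{equation}\label{eq:gridgen}
 \frac1{\gamma(r)}=\sum_{i=0}^n
 \frac{2^{j-i}m_i/n}{\max\{\min\{r/\delta,1\},\,e^{-2^i}\}},
 \qquad j\in\{3,\ldots,K+2\},
\end{equation}
where the $m_i$ are positive integers with $\sum_im_i\le2n+1$. There are
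$\binom{2n+1}{n+1}\le4^n$ such tuples, so $|\G_n|\le1+4^n+8^n\le13^n$. For each
$n$, each $\psi\in\G_n$ and each $\eta\in\{2^{-1},\ldots,2^{-K}\}$, we run a
slave with prior weight $52^{-n}$. These weights sum to at most $1$, and
$\ln(1/\pi)\le4n$ at level $n$.

The grid resolves $K$ scales with only polynomially many penalties in $K$. This
keeps the cost of learning $\psi$ doubly logarithmic.

\begin{lemma}[Approximation]\label{lem:grid}
If $\psi$ has slope $\gamma\ge e^{-K/2}$ everywhere, then some $\psi'\in\G_n$
satisfies $\psi'\le\psi$ and $J(\psi')\le60\,J(\psi)$.
\end{lemma}

\begin{lemma}[Finite horizon]\label{lem:horizon}
For every $\psi$ and $T$, either $\sqrt T\le2J_T(\psi)$, or there is a penalty
$\psi_1\le\psi+2J_T(\psi)/T$ with $J(\psi_1)\le2J_T(\psi)$.
\end{lemma}

Appendix~\ref{app:comp} proves these lemmas and combines them with
\eqref{eq:point} to obtain our main result, from which it derives
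Theorem~\ref{thm:rough}.

\begin{theorem}[ShapeGrad Regret Bound]\label{thm:main}
For all $T$, all $u\in\U$ and all penalties $\psi$ simultaneously, ShapeGrad
guarantees
\begin{equation}\label{eq:main}
 \Rt_T^u\le\sum_{t=1}^T\psi(|r_t^u|)
 +C\Big(J_T(\psi)+\sqrt{V_T^u\Lambda_T^u}+\Lambda_T^u\Big).
\end{equation}
It also guarantees \eqref{eq:power} for all $p\in[1,2)$ and $\eta\in(0,1]$. Both
statements remain true for $T\le\bar T$ if the grid is cut off at the first
level $n$ with $2^{n-1}\ge\ln(1+\bar T)$.
\end{theorem}

The log-determinant refinement of \eqref{eq:mg} in \cite[Theorem~7]{metagrad}
can be kept as well. Our master is that of full MetaGrad, so it suffices to give
half of the prior to MetaGrad's own slaves.

Appendix~\ref{app:fast} gives cheaper slaves, for which the upper limit of the
cost integral is $1$ instead of $1/\sqrt d$.

\begin{theorem}[Fast variant]\label{thm:fast}
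There is a variant with $O(\ln^5\bar T)$ slaves, each using $O(d^2)$ memory and,
per round, $O(d^2)$ operations and one convex quadratic minimization over
$\{a(x,1):x\in\U,\ 0\le a\le1\}$. For all $T\le\bar T$, $u\in\U$ and penalties
$\psi$, it guarantees
\[
 \Rt_T^u=O\Big(\sum_{t=1}^T\psi(|r_t^u|)+d\int_0^1\frac{dr}{\gamma(r)}
 +\sqrt{V_T^u\Lambda_T^u}+\Lambda_T^u\Big).
\]
In particular, \eqref{eq:rough} holds with its first two terms replaced by
$\sqrt{V_T^ud\ln(1+L_T^u/V_T^u)}+d$.
\end{theorem}

\subsection{Optimality}

The cost $J_T(\psi)$ in \eqref{eq:main} has the right order for each individual
penalty.

\begin{theorem}[Minimax cost of a penalty]\label{thm:minimax}
Fix $d$, $T$ and a penalty $\psi$, and let
$W_T=\max_{u\in\U}\{\Rt_T^u-\sum_{t=1}^T\psi(|r_t^u|)\}$.
\begin{enumerate}
\item[(a)] On every domain, some deterministic learner guarantees
$W_T\le25000\,J_T(\psi)$.
\item[(b)] Let $\U$ be the ball of diameter $1$ and let $\gamma\le\frac14$. For
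every learner, possibly randomized, there is a randomized environment with
linear losses such that $\E W_T\ge J_T(\psi)/6000$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Some restriction on $\gamma$ is needed
in (b), since $W_T\le0$ for $\psi(r)=r$. As $J_T(\psi)$ increases to $J(\psi)$,
the theorem gives an integral test: a horizon-free bound with penalty
$\psi\le r/4$ exists if and only if $\int_0r\,dr/\psi(r)<\infty$. For a small
multiple of $r^2\ln^s(e^s/r)$ with $s\ge0$, this holds exactly when $s>1$. The
theorem also shows that the term $d^{p/2}/(\eta(2-p))$ in \eqref{eq:power} is
optimal for $\eta\le\frac14$, jointly in $d$, $p$ and $\eta$.

\section{Discussion and Future Work}

We have determined the price of each penalty up to a constant, and we have made
no attempt to keep that constant small. Three questions remain. We do not know
whether the terms in $\Lambda_T^u$ are necessary for adapting to all penalties,
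although \cite{sakaue} shows that they are not for linear ones. We do not know
whether the cost $J_T(\psi)$ can be reached at the running time of
Theorem~\ref{thm:fast}. For inverse optimization such a speed-up is possible
\cite{zhou}. Finally, our lower bound concerns the ball, and other domains may
admit smaller costs.

\appendix

\section{Slave Stability (Proof of Lemma~\ref{lem:stab})}\label{app:slave}

We use the standard fact that $M\mapsto\tr f(M)$ is concave whenever $f$ is.

\begin{lemma}\label{lem:scalar}
Let $J(\psi)<\infty$.
\begin{enumerate}
\item[(i)] We have $\theta\le\gamma/3$ on $(0,1]$ and
$d\int_0^\delta ds/\theta(s)\le6J(\psi)$. The ratio $\theta(s)/\sqrt s$ is
nondecreasing on $(0,\delta]$, and $\theta(s)/s$ is nonincreasing on
$(0,\infty)$.
\item[(ii)] The function $\phi$ is convex and increasing, and
$s\theta(s)/2\le\phi(s)\le s\theta(s)\le s/3$. Moreover, $\phi(v^{2/3})$ is
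convex on $[0,\delta^{3/2}]$, $\omega$ is concave and nondecreasing, and
$h(s^2)$ is concave on $[0,\sigma]$.
\item[(iii)] We have $\Psi(m,0)\le\psi(|m|)$ for $|m|\le1$, and
$\Omega(u,0)-\min_\D\Omega\le324\,J(\psi)$ for $u\in\U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The bound $\theta\le\gamma/3$ and the monotonicity of $\theta(s)/\sqrt s$
are immediate from the definition. For $s<s'\le\delta$, write
$3\theta(s)/s=\inf_{s\le r\le\delta}\gamma(r)/\sqrt{rs}$. A term with $r\ge s'$
is at least $\gamma(r)/\sqrt{rs'}\ge3\theta(s')/s'$. A term with $r<s'$ is at
least $\gamma(r)/r\ge\gamma(s')/s'\ge3\theta(s')/s'$. So $\theta(s)/s$ is
nonincreasing up to $\delta$, and beyond $\delta$ the function $\theta$ is
constant. Since $\gamma$ is nondecreasing,
\[
 \frac1{3\theta(s)}=\sup_{s\le r\le\delta}
 \frac{\sqrt s+\int_s^r\frac{dy}{2\sqrt y}}{\sqrt s\,\gamma(r)}
 \le\frac1{\gamma(s)}+\frac1{\sqrt s}\int_s^\delta\frac{dy}{2\sqrt y\,\gamma(y)}.
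\]
Each term on the right integrates over $(0,\delta]$ to $J(\psi)/d$, the second
by Fubini's theorem.

(ii) By (i), $\theta$ is nondecreasing, and $\theta(y)\ge y\theta(s)/s$ for
$y\le s$. This gives the claims on $\phi$. The derivatives of $\phi(v^{2/3})$,
$\phi(\sqrt v)$ and $h(s^2)$ are $\frac23\theta(s)/\sqrt s$ at $s=v^{2/3}$,
$\theta(s)/(2s)$ at $s=\sqrt v$, and $2s/\phi(s)$. The first is nondecreasing
and the other two are nonincreasing. Finally, $\omega$ is the minimum of
$\phi(\sqrt v)$ and a constant.

(iii) Let $0<m\le1$. We have $\phi(m)\le m\theta(m)$. If $m\ge\delta$, then
$2\theta(\delta)(m-\sigma)\le2m\theta(m)$. If $m<\delta$, then
$m-\sigma\le m^2/(4\sigma)$ gives
$2\theta(\delta)(m-\sigma)\le\frac52m^2\theta(\delta)/\delta\le\frac52m\theta(m)$.
Hence $\Psi(m,0)\le3m\theta(m)\le\psi(m)$.

Let $Z=\int_0^\sigma ds/\theta(s)$, so that $Z\ge\sigma/\theta(\sigma)$. By
(ii), $h(\sigma^2)=\int_0^\sigma2s\,ds/\phi(s)\le4Z$ and
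$\nu\le2/(\sigma\theta(\sigma))\le2Z/\sigma^2=50dZ$. Thus
$\Omega(u,0)-\min_\D\Omega\le\nu+d\,h(\sigma^2)\le54dZ\le324\,J(\psi)$.
\end{proof}

\begin{lemma}\label{lem:twopoint}
If $z,\zeta$ are Euclidean vectors with $\|z\pm\zeta\|\le\delta$, then
\[
 \phi\Big(\sqrt{\|z\|^2+\tfrac12\|\zeta\|^2}\Big)
 \le\tfrac12\phi(\|z+\zeta\|)+\tfrac12\phi(\|z-\zeta\|).
\]
\end{lemma}
\begin{proof}
Bonami's two-point inequality \cite{bonami} states that
$\frac12|a+b|^p+\frac12|a-b|^p\ge(a^2+(p-1)b^2)^{p/2}$ for real $a,b$ and
$1\le p\le2$. It extends to vectors. Indeed,
$\|z\pm\zeta\|^2=\|z\|^2+\|\zeta\|^2\pm2z^\top\zeta$, so by concavity of
$v^{p/2}$ the left side is smallest, for given norms, when $z$ and $\zeta$ are
collinear. Take $p=3/2$ and apply the convex increasing function
$\phi(v^{2/3})$ to both sides.
\end{proof}

\begin{lemma}\label{lem:trace}
If $P,Q\succeq0$, $\|g\|\le1$ and $g^\top Qg>0$, then
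\[
 \tr h(P+Q)-\tr h(P)\ge\frac{g^\top Qg}{\omega(g^\top(P+Q)g)}.
\]
\end{lemma}
\begin{proof}
By continuity we may assume $P\succ0$. The left side equals
$\int_0^1\tr(M_y^{-1}Q)\,dy$, where $M_y=\omega(P+yQ)$. By Cauchy--Schwarz,
$gg^\top\preceq(g^\top M_yg)M_y^{-1}$, so
$\tr(M_y^{-1}Q)\ge g^\top Qg/g^\top M_yg$. Since $\omega$ is concave with
$\omega(0)=0$ and $\|g\|\le1$, Jensen's inequality in the eigenbasis of $P+yQ$
gives $g^\top M_yg\le\omega(g^\top(P+yQ)g)\le\omega(g^\top(P+Q)g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\bar x=(x+x')/2$, $\bar S=(S+S')/2$, $\xi=(x-x')/2$ and $\Delta=(S-S')/2$.
Put
\[
 E=\xi\xi^\top+\Delta^2,\qquad A=\bar S^2+\tfrac12E,\qquad
 S^\sharp=\min\{A^{1/2},\sigma\},
\]
where the minimum is applied to the eigenvalues. Then $(\bar x,S^\sharp)\in\D$
is the enlarged midpoint, $(S^\sharp)^2\preceq A$, and $g^\top Eg=\kappa^2$. We
compare $F_t(\bar x,S^\sharp)$ with the average of $F_t$ over the two given
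states.

\emph{The losses do not increase.} Fix a round $s\le t$. We claim that
\begin{equation}\label{eq:free}
 \ell_s(\bar x,S^\sharp)\le\tfrac12\ell_s(x,S)+\tfrac12\ell_s(x',S').
\end{equation}
Let $m=r_s^{\bar x}$, $z=(m,\bar Sg_s)$ and $\zeta=(-\xi^\top g_s,\Delta g_s)$.
The arguments of $\Psi$ at the two given states are $z\pm\zeta$, and
\[
 \|S^\sharp g_s\|^2\le\min\big\{\|\bar Sg_s\|^2+\tfrac12\|\zeta\|^2,\ \sigma^2\big\}.
\]
The term $q_\eta$ and the second branch of $\Psi$ are convex in $x$ and do not
involve $S$, so only the first branch needs attention. If $|m|\ge3\sigma$, then
\[
 \phi\big(\sqrt{m^2+\|S^\sharp g_s\|^2}\big)\le\theta(\delta)(|m|+\sigma)
 \le2\theta(\delta)(|m|-\sigma),
\]
so the second branch attains the maximum and \eqref{eq:free} follows. If
$|m|<3\sigma$, shrink $\zeta$ to a parallel vector $\zeta'$ of norm
$\min\{\|\zeta\|,\sqrt2\sigma\}$. Then
$\|z\pm\zeta'\|\le(\sqrt{10}+\sqrt2)\sigma\le\delta$ and
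$m^2+\|S^\sharp g_s\|^2\le\|z\|^2+\frac12\|\zeta'\|^2$. By
Lemma~\ref{lem:twopoint}, the first branch is at most the average of
$\phi(\|z\pm\zeta'\|)$. By convexity of $\phi(\|\cdot\|)$, this is at most the
average of $\phi(\|z\pm\zeta\|)$. Hence \eqref{eq:free} holds again.

\emph{The regularizer decreases.} The function $\nu v-h(v)$ is constant for
$v\ge\sigma^2$, so truncating the eigenvalues has no effect on it:
\[
 \Omega(\bar x,S^\sharp)=\nu(\|\bar x\|^2+\tr A)-\tr h(A).
\]
The average of $\|x\|^2+\tr S^2$ over the two states is
$\|\bar x\|^2+\tr\bar S^2+\tr E\ge\|\bar x\|^2+\tr A$. The average of
$\tr h(S^2)$ is at most $\tr h(\bar S^2)$, by Lemma~\ref{lem:scalar}(ii). Hence
\[
 \Omega(\bar x,S^\sharp)\le\tfrac12\Omega(x,S)+\tfrac12\Omega(x',S')-\Gamma,
 \qquad\Gamma=\tr h(A)-\tr h(\bar S^2)\ge0.
\]
Together with \eqref{eq:free}, this gives
$F_t(x,S)+F_t(x',S')\ge2\min_\D F_t+72\,\Gamma$.

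\emph{The size of the decrease.} Let $\kappa>0$ and $b=\|Sg\|$. Since
$\|\bar Sg\|\le b+\kappa$, we have $g^\top Ag\le2b^2+\frac52\kappa^2$. The
function $\omega$ is concave and vanishes at zero, so
\[
 \omega(g^\top Ag)\le2\omega(b^2)+\tfrac52\omega(\kappa^2)\le2\phi(b)+\kappa.
\]
Lemma~\ref{lem:trace} with $P=\bar S^2$ and $Q=E/2$ now gives
$\Gamma\ge\kappa^2/(4\phi(b)+2\kappa)$.
\end{proof}

\section{Composition Proofs}\label{app:comp}

We abbreviate $V=V_T^u$, $L=L_T^u$ and $\Lambda=\Lambda_T^u$. Note that $V\le L$
and $\Lambda\ge1$.

\subsection{Proof of Lemma~\ref{lem:grid}}
For $v\ge0$ let $a(v)=e^{-v}/\gamma(\delta e^{-v})$, and let
$A=\int_0^\infty a(v)\,dv$, so that $J(\psi)=d\delta A$. The function $a$ is
nonincreasing, and $e^va(v)$ is nondecreasing with values in $[1,e^{K/2}]$.
Hence $1\le a(0)\le A\le e^{K/2}$. Put $v_0=0$ and $v_i=2^{i-1}$ for $i\ge1$.
Since $2^ia(v_i)\le4\int_{v_i/2}^{v_i}a$ for $i\ge1$, we have
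$\sum_{i=0}^n2^ia(v_i)\le5A$.

Choose $j$ with $5A\le2^j<10A$. Then $3\le j\le K+2$. Let
$m_i=\lceil n2^{i-j}a(v_i)\rceil$, so that $\sum_im_i\le2n+1$, and let $\gamma'$
be given by \eqref{eq:gridgen}. Each summand there is nonincreasing in $r$ and
becomes nondecreasing when multiplied by $r$, so $\gamma'$ has the two
monotonicity properties of a slope. With $c_i=2^{j-i}m_i/n\ge a(v_i)$, the
analogue of $a$ for $\gamma'$ is
\[
 a'(v)=\sum_{i=0}^nc_i\min\{1,e^{2^i-v}\}.
\]
For $v\in[v_i,2^i]$ we have $a'(v)\ge c_i\ge a(v)$, and these intervals cover
$[0,K]$. For $v\ge K$ we use $c_n\ge8/K^2\ge e^{-K/2}$ to get
$a'(v)\ge e^{K/2-v}\ge a(v)$. Thus $\gamma'\le\gamma$ on $(0,\delta]$, and also
beyond $\delta$, where $\gamma'$ is constant. Finally,
$\int_0^\infty a'=\sum_ic_i(2^i+1)\le2^{j+1}(2n+1)/n\le60A$. \qed

\subsection{Proof of Lemma~\ref{lem:horizon}}
Let $\tau=\sqrt{d/T}$. If $\gamma(\delta)\le\tau$, then
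$J_T(\psi)\ge d\delta/(2\tau)=\sqrt T/2$. Otherwise $\tau<1$, and we let
$\psi_1$ have slope $\max\{\gamma,\tau\}$. This is at least $(\gamma+\tau)/2$,
so $J(\psi_1)\le2J_T(\psi)$. Let $\rho=\sup\{r:\gamma(r)<\tau\}\le\delta$, with
$\rho=0$ if the set is empty. Then $\psi_1\le\psi+\tau\rho$, and
$T\tau\rho=d\rho/\tau\le2J_T(\psi)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $n$ be the first level with $e^{-K/2}\le1/(1+L)$. Then $n=O(\Lambda)$, and
this level survives the cut-off because $L\le T$. The number
$\hat\eta=\min\{\frac12,\sqrt{n/V}\}$ is at least $2^{-K}$, so level $n$
contains a learning rate $\eta\in[\hat\eta/2,\hat\eta]$. For this rate,
\begin{equation}\label{eq:tune}
 \eta V+4n/\eta\le9\sqrt{nV}+16n=O(\sqrt{V\Lambda}+\Lambda).
\end{equation}
If $\sqrt T\le2J_T(\psi)$, then \eqref{eq:main} follows from \eqref{eq:point}
for the zero penalty. Otherwise take $\psi_1$ from Lemma~\ref{lem:horizon}, and
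apply Lemma~\ref{lem:grid} to the penalty $\max\{\psi_1(r),e^{-K/2}r\}$. Since
$e^{-K/2}L\le1$, we obtain $\psi'\in\G_n$ with
\[
 \sum_t\psi'(|r_t^u|)\le\sum_t\psi(|r_t^u|)+2J_T(\psi)+1,\qquad
 J(\psi')\le120\,J_T(\psi).
\]
Now \eqref{eq:point} and \eqref{eq:tune} give \eqref{eq:main}.

For \eqref{eq:power}, fix $p$ and $\eta$, and let
$\Xi=d^{p/2}/(2-p)+\ln\ln(16/\eta)$. Take $m=\lceil1/(2-p)\rceil$, and take $j$
with $\frac14\eta\delta^{p-1}<2^{-j}\le\frac12\eta\delta^{p-1}$. Since
$1-1/m\ge p-1$, the penalty $\psi'$ in \eqref{eq:gridpower} satisfies
$\psi'(r)\le\frac12\eta r^p$. Its cost is
$J(\psi')=2^jm\sqrt d\le8\,\Xi/\eta$. It belongs to the first level $n'$ with
$2^{n'}\ge\max\{j,m\}$. As $j\le2+\log_2(\sqrt d/\eta)$ and $m\le2\,\Xi$, we
have $n'=O(\Xi)$. That level contains a learning rate in $(\eta/4,\eta/2]$.
Since $V\le\sum_t|r_t^u|^p$, \eqref{eq:point} gives \eqref{eq:power}.

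If level $n'$ has been cut off, then $n<n'$, and $n=O(\Xi)$ can be used in
\eqref{eq:tune}. The first part of the proof, applied to
$\psi(r)=\frac12\eta r^p$, then gives \eqref{eq:power}, because
$9\sqrt{nV}\le\frac12\eta V+O(n/\eta)$. \qed

\subsection{Proof of Theorem~\ref{thm:rough}}
The first bound is \eqref{eq:main} with $\psi=0$, and \eqref{eq:power} is part
of Theorem~\ref{thm:main}. For \eqref{eq:rough} we may assume $V>0$, since
otherwise $\Rt_T^u=0$ (and we read the first term as zero). Let $\alpha=V/L$ and
$\lambda>0$, and take the slope $\gamma(r)=\min\{1,\lambda(r+\alpha)\}$. Then
\[
 \sum_t\psi(|r_t^u|)\le2\lambda V,\qquad
 J(\psi)\le\sqrt d+\frac d\lambda\ln\Big(1+\frac\delta\alpha\Big).
\]
Insert these in \eqref{eq:main} and optimize over $\lambda$. \qed

\section{Minimax Cost (Proof of Theorem~\ref{thm:minimax})}\label{app:lower}

\paragraph{Upper bound}
Apply Lemma~\ref{lem:horizon}. In its first case, gradient descent gives
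$\Rt_T^u\le3\sqrt T\le6J_T(\psi)$. In the second case, run the slave for
$\psi_1$ on its own, with $\eta=0$ and $w_t=x_t$. Then $r_t^{x_t}=0$, and
Lemma~\ref{lem:slave} gives $W_T\le(2+24000)J_T(\psi)$.

\paragraph{Lower bound}
Let $m=\min\{d,T\}$ and $\gamma_1=\max\{\gamma,\frac14\sqrt{m/T}\}\le\frac14$,
and let $\psi_1\ge\psi$ be the penalty with this slope. Put $b=1/(2\sqrt m)$.
Draw $U\in\U$ with its first $m$ coordinates independent and uniform on $[-b,b]$
and the others zero. Let $i_t$ cycle through $1,\ldots,m$, and put
$z_t=w_{t,i_t}-U_{i_t}$. The gradient $g_t$ is the $i_t$-th basis vector times a
random sign. Given $U$, $w_t$ and the past, this sign has mean
\[
 \mu(z_t)=2\sign(z_t)\gamma_1(|z_t|)\in[-\tfrac12,\tfrac12],\qquad\mu(0)=0.
\]
Then $|r_t^U|=|z_t|$ and $\E r_t^U=2\,\E\psi_1(|z_t|)$. Since
$\psi_1(r)\ge\int_0^r\gamma_1$, it follows that
\begin{equation}\label{eq:cake}
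 \E W_T\ge\sum_{t=1}^T\E\psi_1(|z_t|)
 \ge\int_0^{b/2}\gamma_1(\rho)\sum_{t=1}^T\Pr(|z_t|\ge\rho)\,d\rho.
\end{equation}

Fix $\rho\in(0,b/2]$ and a round $t$, and write $i=i_t$. Condition on the
learner's randomness and on the other coordinates of $U$. We compare the
hypotheses $U_i=v$ and $U_i=v+2\rho$, for $v\in[-b,b-2\rho]$. Given the past,
they affect only rounds that use coordinate $i$. In such a round the two means
differ by at most $4\gamma_1(2\rho)\le8\gamma_1(\rho)$, because $\gamma_1$ is
nondecreasing and subadditive. The Kullback--Leibler divergence between signs
with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. So each such round
contributes at most $86\gamma_1(\rho)^2$ to the divergence between the two
histories.

Call $t$ \emph{early} if at most $1/(172\gamma_1(\rho)^2)$ previous rounds used
coordinate $i$. For early $t$ the divergence is at most $\frac12$, so the total
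variation distance is at most $\frac12$ by Pinsker's inequality. The point
$w_{t,i}$ cannot be at distance less than $\rho$ from both $v$ and $v+2\rho$.
Hence the probabilities of $|z_t|\ge\rho$ under the two hypotheses sum to at
least $\frac12$. The range of $v$ covers at least half of $[-b,b]$, so
integrating over $v$ gives $\Pr(|z_t|\ge\rho)\ge\frac18$.

There are at least $\min\{T,m/(172\gamma_1(\rho)^2)\}$ early rounds, and by the
choice of $\gamma_1$ the minimum is attained by the second term. By
\eqref{eq:cake} and the monotonicity of $\gamma_1$,
\[
 \E W_T\ge\frac m{1376}\int_0^{1/(4\sqrt m)}\frac{d\rho}{\gamma_1(\rho)}
 \ge\frac m{5504}\int_0^{1/\sqrt m}\frac{d\rho}{\gamma_1(\rho)}.
\]
If $T\ge d$, this is at least $J_T(\psi)/5504$, because
$\gamma_1\le\gamma+\sqrt{d/T}$. If $T<d$, it equals $4\sqrt T/5504$, and
$J_T(\psi)\le\sqrt T$. \qed

\section{Fast Slaves (Proof of Theorem~\ref{thm:fast})}\label{app:fast}

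These slaves combine the lifted domain of \cite{asgari,yang} with a
self-normalized matrix update. The update generalizes that of \cite{cai} and
resembles online Lewis weights \cite{lewis}. Write
$\bar J(\psi)=d\int_0^1dr/\gamma(r)$.

A slave now reports a confidence $a_t\in[0,1]$ along with $x_t$, as in
\cite{gaillard}. In \eqref{eq:master} we replace $\eta_k$ by $\eta_ka_t^k$ in
the formula for $w_t$, playing $0$ if the denominator vanishes, and we put
$\rho_t^k=a_t^k(w_t-x_t^k)^\top g_t$. The proof of Lemma~\ref{lem:master} is
unchanged.

The slave has parameters $\psi$, $\eta$ and $\beta\ge\bar J(\psi)\ge1$. Let
$z_t=(-g_t,w_t^\top g_t)$, so that $\|z_t\|^2\le2$ and $z_t^\top(u,1)=r_t^u$.
Rounds with $z_t=0$ are ignored. With the nonincreasing function
$\lambda(s)=\gamma(s)/s$, define
\[
 A_0=2\beta I,\qquad s_t^2=\beta\,z_t^\top A_{t-1}^{-1}z_t\le1,\qquad
 A_t=A_{t-1}+\lambda(s_t)z_tz_t^\top.
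\]
The slave reports the pair $(a_t,x_t)$ for which $y_t=a_t(x_t,1)$ minimizes
\[
 \tfrac12y^\top A_{t-1}y+\sum_{i<t}q_\eta'(z_i^\top y_i)\,z_i^\top y
\]
over the lifted domain in the theorem. This is follow-the-regularized-leader on
linearized losses, with nondecreasing quadratic regularizers and $|q_\eta'|\le2$.
The standard bound for that method \cite{mcmahan} gives, for $y=(u,1)$,
\begin{equation}\label{eq:ftrl}
 \sum_tq_\eta(z_t^\top y_t)-\sum_tq_\eta(r_t^u)
 \le\tfrac12y^\top A_Ty+\frac2\beta\sum_ts_t^2.
\end{equation}
We show that the right side is at most $69\beta$ whenever
$\sum_t\psi(|r_t^u|)\le\beta$.

\emph{First term.} Let $N^2=y^\top A_Ty/\beta\ge2$. By Cauchy--Schwarz,
$|r_t^u|\le s_tN$. So for $r_t^u\ne0$ we have
$\lambda(s_t)\le\lambda(|r_t^u|/N)\le N\lambda(|r_t^u|)$. Hence
$\beta N^2\le4\beta+N\sum_t\psi(|r_t^u|)\le(4+N)\beta$, which gives $N\le3$.

\emph{Second term.} Let $\Sigma_t=\beta A_t^{-1}$ and
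$H(v)=\int_0^vdx/\psi(\sqrt x)$. The function $H$ is concave, and
$\tr H(\Sigma_0)\le(d+1)H(1)\le4\beta$. By the Sherman--Morrison formula,
\[
 \Sigma_{t-1}-\Sigma_t
 =\frac{\lambda(s_t)}{\beta+\psi(s_t)}\,\Sigma_{t-1}z_tz_t^\top\Sigma_{t-1}.
\]
Let $v_i$ be the eigenvalues of $\Sigma_{t-1}$ and $z_{t,i}$ the coordinates of
$z_t$ in its eigenbasis, so that $\sum_iz_{t,i}^2v_i=s_t^2$. By concavity,
\[
 \tr H(\Sigma_{t-1})-\tr H(\Sigma_t)
 \ge\frac{\lambda(s_t)}{2\beta}\sum_i\frac{z_{t,i}^2v_i}{\lambda(\sqrt{v_i})}
 \ge\frac{s_t^2}{8\beta}.
\]
For the last step, the eigenvalues below $s_t^2/4$ contribute at most $s_t^2/2$
to $\sum_iz_{t,i}^2v_i$, and all others satisfy
$\lambda(\sqrt{v_i})\le2\lambda(s_t)$. Summing over $t$ gives
$\sum_ts_t^2\le32\beta^2$. So \eqref{eq:ftrl} is at most
$\frac92\beta+64\beta\le69\beta$.

\emph{Grid.} Use the nonzero penalties of $\G_n$, defined with $1$ in place of
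$\delta$. The proof of Lemma~\ref{lem:grid} then applies with $\bar J$ in place
of $J$. Run a slave for each such $\psi$, each $\eta$ as before, and each
$\beta=2^i\bar J(\psi)$ with $0\le i\le K$. Give it prior weight $156^{-n}$, and
cut the grid off as in Theorem~\ref{thm:main}.

Given $\psi$, $u$ and $T$, choose $n$ and $\eta$ as for \eqref{eq:tune}. Apply
Lemma~\ref{lem:grid} to $\max\{\psi(r),e^{-K/2}r\}$ to obtain $\psi'$. Since
$L\le2^K$, there is a smallest grid value $\beta\ge\sum_t\psi'(|r_t^u|)$, and it
satisfies
\[
 \beta\le\bar J(\psi')+2\sum_t\psi'(|r_t^u|)
 \le60\bar J(\psi)+2\sum_t\psi(|r_t^u|)+2.
\]
Lemma~\ref{lem:master} and \eqref{eq:ftrl} give
$\Rt_T^u\le69\beta+\eta V+6n/\eta$, which is the first claim. The second follows
with the slope used in the proof of Theorem~\ref{thm:rough}. \qed

\end{document}
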